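# Leakage Certification by Extrapolation: The Expected Empirical Hypothetical Information is Completely Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bronchain et al. (Crypto 2019) proved that the expectation of the *empirical Hypothetical Information* (eHI), computed from $n$ independent traces per target value, decreases towards the *Mutual Information* (MI). We prove that this sequence is *completely* monotone: its distance to the MI is the moment sequence of a non-negative function on $[0,1]$. A convergence plot can therefore be extrapolated without losing the upper bound in expectation. For a uniform target and discrete leakages, we obtain a fixed linear combination of the first $n$ points of the plot whose expectation lies between the MI and the expected eHI for $\Omega(n^2)$ traces. This holds for every leakage distribution, with no additive error and no knowledge of the alphabet. Because the weights are large, we also give a high-probability bound, which matches the expected eHI for $\Omega(n\log n)$ traces up to a factor $1+\epsilon$ and an additive term $O(n^{\gamma-1})$, for any fixed $\epsilon,\gamma\in(0,1)$ and confidence level. Finally, for a uniform target and $2\le t\le n^2$ leakage values, we show that the smallest worst-case gap of any upper bound in expectation is $\Theta(t/n^2)$. The known bound for the eHI is $t/n$.

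## 1 Introduction

**State-of-the-art.** Worst-case side-channel evaluations need an upper bound on the MI between a target variable $Y$ and a leakage $L$ of unknown distribution. Bronchain, Hendrickx, Massart, Olshevsky and Standaert [3] observed that the plug-in estimator gives one when the distribution of $Y$ is fixed. Writing $h_n$ for the expected eHI with $n$ traces per target value, their main theorem reads

$$h_1\ge h_2\ge\cdots\ge \mathrm{MI}(Y;L),\qquad h_n\to\mathrm{MI}(Y;L). \tag{1}$$

Masure, Cassiers, Hendrickx and Standaert [9] quantified the convergence. With $t$ leakage values the gap is at most $t/n$, and this order is attained by the eHI. They also introduced the training information, which bounds what a given model family can extract. Chowdhury et al. [5] proposed to certify leakages with a consistent estimator of the MI, but consistency does not control the sign of the error.

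Two questions remain. Does the shape of the curve $n\mapsto h_n$ certify more than its last point? And how tight can a distribution-free upper bound be?

**Contribution.** Our main result (Theorem 1) replaces (1) by the identity

$$h_n=\mathrm{MI}(Y;L)+\int_0^1x^{n-1}\rho(x)\,dx,\qquad \rho\ge0 .$$

Thus the finite differences of *all* orders alternate in sign, and (1) is the first-order case. The identity holds for any known distribution of $Y$. It also holds for kernel models, with the MI of the smoothed leakage as the limit. It turns every polynomial that is non-negative on $[0,1]$ and equals $1$ at $1$ into an upper bound in expectation.

For a uniform target and leakages in a countable set, we then prove the following.

– There are explicit statistics $U_n$, using $n$ traces per value, with non-increasing expectation and $\mathrm{MI}\le\mathsf E\,U_n\le h_{\lfloor cn^2\rfloor}$ for every leakage distribution. Here $c>0$ is an absolute constant (Theorem 2).

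– Extrapolation of logarithmic order gives an upper confidence bound comparable to $h_M$ with $M=\Omega(n\log n)$. Neither the bound nor its error terms involve the alphabet size (Theorem 3).

– With $t\ge2$ leakage values, an expected gap of at most $4t/n^2$ is achievable (Corollary 1). Every upper bound in expectation has worst-case gap $\Omega(\min\{1,t/n^2\})$ (Theorem 4).

The statements involving $n^2$ concern expectations only, as does (1).

**Related works.** Extrapolating plug-in estimates over sample sizes is an old practice [15], and jackknife corrections are analyzed in [7]. What we add is a guarantee on the sign of the remaining bias for every distribution. Integral formulas for the logarithm are a standard tool for such expectations [10, 13]. Raşa [12] used them to prove complete monotonicity properties of entropies in a parameter of the distribution. We know of no earlier result of this kind in the sample size for the MI.

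Polynomial approximation reduces the worst-case bias of entropy estimators [11] and explains the logarithmic gain of minimax estimators [8, 16]. When $t$ is finite and known, adding the worst-case bias to such an estimator gives an upper bound in expectation, and the order $t/n^2$ can be reached in this way. This correction is paid on every device, however simple its leakage, so it does not give Theorem 2.

The closest distribution-wise result is the data amplification of Hao and Orlitsky [6]. Their entropy estimator matches the plug-in estimator with $\epsilon n\log n$ samples, up to an additive error $O(\min\{\epsilon,\,t/n+n^{-0.49}\})$. We adopt their way of comparing estimators. Our bounds are one-sided and have no term in $t/n$, which matters when the MI is small.

Our lower bound uses moment matching as in [16]. It borrows the use of square nodes from Špalek [14], and the removal of an exponentially small tail is inspired by Bun, Kothari and Thaler [4].

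## 2 Notations and background

Logarithms are natural. For a non-negative vector $x$, we write $|x|$ for the sum of its entries.

**Sampling process.** The target $Y$ takes $q\ge2$ values with known probabilities $\mathsf p(y)$. For each $y$, the evaluator measures traces $L_{y,1},L_{y,2},\dots$ with distribution $\mathsf p(\cdot|y)$. All traces are independent.

**Models.** Let $K(z|l)$ be a fixed, jointly measurable probability density in $z$ with respect to a $\sigma$-finite measure $dz$. Let $\tilde L$ be the result of passing $L$ through $K$. The associated model is

$$\tilde{\mathsf m}_n(z|y)=\frac1n\sum_{i=1}^nK(z|L_{y,i}).$$

This covers histograms and kernel estimators with a fixed bandwidth.

**Hypothetical information.** Define $\Phi(x)=\sum_yx_y\log(|x|/x_y)$ on $\mathbb R_+^q$, where zero entries contribute $0$. This function is non-negative and homogeneous of degree one. The HI is the MI of the model:

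$$\mathrm{HI}_n=\mathrm H(Y)-\int\Phi\Big(\big(\mathsf p(y)\,\tilde{\mathsf m}_n(z|y)\big)_y\Big)\,dz. \tag{2}$$

We write $h_n=\mathsf E\,\mathrm{HI}_n$ and $g_n=h_n-\mathrm{MI}(Y;\tilde L)$, with the convention $h_0=\mathrm H(Y)$.

**Standard setting.** By this we mean that $Y$ is uniform, $L$ takes values in a countable set of size $t\le\infty$, and $K$ is the identity. Then $\tilde L=L$ and $\mathrm{HI}_n$ is the eHI of [3]. In this setting we abbreviate $\mathrm{MI}(Y;L)$ as $\mathrm{MI}$.

**Extrapolated HI.** For a polynomial $P(x)=\sum_ic_ix^i$, we set

$$\mathrm{xHI}[P]=\sum_ic_i\,\mathrm{HI}_{i+1}.$$

This statistic uses $\deg P+1$ traces per target value. The choice $P=x^{n-1}$ gives $\mathrm{HI}_n$. We call $P$ *admissible* if $P(1)=1$ and $P\ge0$ on $[0,1]$.

## 3 Theoretical bounds from the convergence plot

### 3.1 Technical lemmas

Theorem 1 needs only the first lemma. Lemmas 2 and 3 serve to compare different sample sizes, Lemma 4 controls fluctuations, and Lemma 5 is used for the lower bound.

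**Lemma 1.** *Let $X=(X_y)_y$ have independent non-negative entries and finite mean $\mu$. Let $\bar X_n$ be the average of $n$ independent copies of $X$. For $s,\nu,\tau>0$, define*

$$\varphi_y(s)=-\log\mathsf E\,e^{-sX_y},\qquad\varphi=\sum_y\varphi_y,\qquad k_y(s)=\varphi_y(s)-s\varphi_y'(s),$$

$$d_y(\nu)=\nu\int_0^\infty\big(e^{-\nu\varphi_y(s)}-e^{-\nu\varphi(s)}\big)\frac{k_y(s)}{s^2}\,ds,\qquad R(\tau)=\frac1\tau\sum_y\int_{\{s:\ \varphi_y(s)<\tau<\varphi(s)\}}\frac{k_y(s)}{s^2}\,ds.$$

*These functions are non-negative, and*

$$\Phi(\mu)-\mathsf E\,\Phi(\bar X_n)=\int_n^\infty\sum_yd_y(\nu)\,\frac{d\nu}{\nu^2}=\int_0^\infty e^{-n\tau}R(\tau)\,d\tau .$$

*Proof.* Each $\varphi_y$ is non-negative and concave, with $\varphi_y(0)=0$. Hence $k_y\ge0$, and so $d_y\ge0$ and $R\ge0$.

For $a\in\mathbb R_+^q$, let

$$G(a)=\sum_y(1-e^{-a_y})-(1-e^{-|a|}).$$

We have $G(0)=0$ and $\partial_yG(a)=e^{-a_y}-e^{-|a|}\ge0$, so $G\ge0$. The function $s\mapsto G(sx)$ is bounded and is $O(s^2)$ at $0$. Integration by parts and Frullani's formula give

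$$\int_0^\infty G(sx)\frac{ds}{s^2}=\sum_yx_y\int_0^\infty\big(e^{-sx_y}-e^{-s|x|}\big)\frac{ds}{s}=\Phi(x). \tag{3}$$

Put $a_y(\nu,s)=\nu\varphi_y(s/\nu)$. By independence, $\mathsf E\,G(s\bar X_n)=G(a(n,s))$. Moreover $\partial_\nu a_y(\nu,s)=k_y(s/\nu)$, and $a(\nu,s)\to s\mu$ as $\nu\to\infty$. Therefore

$$G(s\mu)-\mathsf E\,G(s\bar X_n)=\int_n^\infty\sum_y\big(e^{-\nu\varphi_y(s/\nu)}-e^{-\nu\varphi(s/\nu)}\big)k_y(s/\nu)\,d\nu .$$

Integrate against $ds/s^2$, apply (3), and replace $s$ by $\nu s$. This gives the first equality. The second follows from

$$\frac{e^{-\nu\varphi_y}-e^{-\nu\varphi}}{\nu}=\int_{\varphi_y}^{\varphi}e^{-\nu\tau}d\tau,\qquad\int_n^\infty e^{-\nu\tau}d\nu=\frac{e^{-n\tau}}{\tau}.$$

All integrands are non-negative, which justifies the exchanges of integrals. □

In the standard setting, we apply Lemma 1 for each $l$ to the variables $X_y=\mathbf 1\{L_{y,1}=l\}$, and call the resulting functions $d_{y,l}$ and $R_l$. By (2) and homogeneity,

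$$g_n=\int_n^\infty D(\nu)\frac{d\nu}{\nu^2},\qquad\text{where } D=\frac1q\sum_{y,l}d_{y,l}. \tag{4}$$

For a cell $(y,l)$, we write $p=\mathsf p(l|y)$ and $p'=\sum_{y'\ne y}\mathsf p(l|y')$, and we define

$$J_{y,l}(m)=p(1-p)\,m\int_0^1(1-pu)^m\min\{1,mp'u\}\,du .$$

**Lemma 2.** *Let $c_0=(1-1/e)/2$. In the standard setting, for real numbers $2\le m\le\nu$,*

$$d_{y,l}(\nu)\ge c_0\,J_{y,l}(m)\qquad\text{and}\qquad d_{y,l}(m)\le12\log2\cdot J_{y,l}(m).$$

*Consequently $D(m)\le27D(\nu)$, and $m\,g_m\le27M\,g_M$ for integers $2\le m\le M$.*

*Proof.* Substitute $u=1-e^{-s}$, so that $\varphi_y=-\log(1-pu)$. We have $k_y(0)=0$ and

$$k_y'(s)=-s\varphi_y''(s)=\frac{p(1-p)\,se^{-s}}{(1-pu)^2}.$$

Since $\int_0^sve^{-v}dv=1-(1+s)e^{-s}$ and $ds=e^sdu$, this gives

$$p(1-p)\,\omega(u)\,du\ \le\ \frac{k_y(s)}{s^2}\,ds\ \le\ \frac{p(1-p)}{(1-pu)^2}\,\omega(u)\,du,\qquad\omega(u)=\frac{e^s-1-s}{s^2}. \tag{5}$$

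The function $\omega$ is increasing and at least $1/2$. As $\omega(u)\,du=-d(u/s)$, integration by parts yields

$$\int_0^1u\,\omega(u)\,du=\int_0^\infty\frac{e^{-s}(1-e^{-s})}{s}\,ds=\log2.$$

Next, $e^{-\nu\varphi_y}-e^{-\nu\varphi}=(1-pu)^\nu B_\nu(u)$, where $B_\nu(u)=1-\prod_{y'\ne y}(1-\mathsf p(l|y')u)^\nu$. For $\nu\ge1$, the product lies between $1-\nu p'u$ and $e^{-\nu p'u}$. Hence

$$(1-1/e)\min\{1,\nu p'u\}\le B_\nu(u)\le\min\{1,\nu p'u\}. \tag{6}$$

For the first claim, use the lower bounds in (5) and (6), keep only $u\le m/\nu$, and set $u=mv/\nu$:

$$d_{y,l}(\nu)\ge c_0\,p(1-p)\,m\int_0^1(1-pvm/\nu)^\nu\min\{1,mp'v\}\,dv.$$

Bernoulli's inequality gives $(1-pvm/\nu)^\nu\ge(1-pv)^m$, and the claim follows.

For the second claim, the upper bounds in (5) and (6) give

$$d_{y,l}(m)\le p(1-p)\,m\int_0^1f(u)\,u\,\omega(u)\,du,\qquad f(u)=(1-pu)^{m-2}\min\{1/u,\,mp'\}.$$

The function $f$ is non-increasing, while $\omega(u)/(1-u)^2$ is increasing. They are therefore non-positively correlated under the probability density $12u(1-u)^2$. This means that

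$$\int_0^1f(u)\,u\,\omega(u)\,du\le12\log2\int_0^1f(u)\,u(1-u)^2\,du.$$

The claim follows from $1-u\le1-pu$.

Finally, $12\log2/c_0<27$ gives the inequality for $D$. By (4),

$$m\,g_m=\int_1^\infty D(mv)\frac{dv}{v^2}\le27\int_1^\infty D(Mv)\frac{dv}{v^2}=27M\,g_M.\qquad\square$$

For an integer $r\ge1$, the normalized Fejér kernel is the polynomial $F_r$ of degree $r-1$ defined by

$$F_r(\cos^2\theta)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2.$$

It satisfies $F_r(1)=1$.

**Lemma 3.** *Let $A=(r^2-1)/3$. For $z\in[0,1]$,*

$$0\le F_r(z)\le\frac1{1+A(1-z)}.$$

*The sum $W_r$ of the absolute values of the coefficients of $F_r^2$ satisfies $1\le W_r\le34^{r-1}/r^4$.*

*Proof.* For the first claim, it suffices to prove

$$\frac{r^2}{\sin^2r\theta}-\frac1{\sin^2\theta}\ge A$$

when $0<\theta\le\pi/2$ and $\sin r\theta\ne0$. If $r\theta\ge\pi$, then $\sin\theta\ge2\theta/\pi\ge2/r$, and the left side is at least $3r^2/4$. Otherwise, consider

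$$f(v)=\frac1{\sin^2v}-\frac1{v^2}=\sum_{k\ge1}\Big(\frac1{(k\pi-v)^2}+\frac1{(k\pi+v)^2}\Big).$$

This function increases on $(0,\pi)$ from the value $1/3$. The left side equals $r^2f(r\theta)-f(\theta)\ge(r^2-1)f(\theta)\ge A$.

For the second claim, $W_r\ge F_r(1)^2=1$. We have $F_r(z)=\mathsf U_{r-1}(\sqrt z)^2/r^2$, where $\mathsf U_{r-1}$ is the Chebyshev polynomial of the second kind. All roots of $F_r$ are real and non-negative, so the coefficients of $F_r^2$ alternate in sign and $W_r=F_r(-1)^2$. The Chebyshev recurrence gives $|\mathsf U_{r-1}(\mathrm i)|\le(1+\sqrt2)^{r-1}$, and $(1+\sqrt2)^4<34$. □

The next lemma uses the Efron–Stein inequality, which is a classical tool for plug-in entropies [1]. The point is to bound the variance in terms of the mean, without reference to $t$.

**Lemma 4.** *Let $\Gamma=56+2\log q$. In the standard setting, for $m\ge2$,*

$$\mathrm{Var}(\mathrm{HI}_m)\le\frac{\Gamma\,(h_m+m^{-2})}{qm}.$$

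*Proof.* For a cell $(y,l)$, let $a$ be its number of traces, and let $a_+$ be the total number of traces equal to $l$. Put

$$\Psi=qm\,\mathrm{HI}_m=\sum_{y,l}a\log(qa/a_+).$$

Let $\Psi^{(i)}$ be the same sum after deleting trace $i$. The Efron–Stein inequality [2, Thm. 3.1] bounds the variance of a function $\Psi$ of independent variables by $\sum_i\mathsf E(\Psi-\Psi^{(i)})^2$, whenever $\Psi^{(i)}$ does not depend on the $i$-th variable.

Let $\zeta(a)=(a-1)\log\frac a{a-1}$, with $\zeta(1)=0$. This function is increasing and satisfies $1-1/a\le\zeta(a)\le1$. For a trace in the cell $(y,l)$,

$$\Psi-\Psi^{(i)}=\log(qa/a_+)+\zeta(a)-\zeta(a_+).$$

It follows that

$$\sum_i(\Psi-\Psi^{(i)})^2\le2\sum_{y,l}a\log^2(qa/a_+)+2\sum_{y,l}\frac{\mathbf 1\{1\le a<a_+\}}a. \tag{7}$$

*First sum.* For $0\le w\le q$, we have

$$w\log^2w\le(2+\log q)(w\log w-w+1).$$

Indeed, with $v=\log w$ this reads $v^2\le(2+\log q)(v-1+e^{-v})$. For $v\le0$, it follows from $e^{-v}\ge1-v+v^2/2$. For $0\le v\le\log q$, it follows from $e^{-v}\ge(2-v)/(2+v)$. Take $w=qa/a_+$, multiply by $a_+/q$, and sum over all cells with $a_+\ge1$. The terms $1-w$ cancel, so the first sum in (7) is at most $(2+\log q)\Psi$.

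*Second sum.* Let $a'$ be binomial with parameters $m-1$ and $p$. Then

$$\mathsf E\,\frac{\mathbf 1\{a\ge1\}}a=mp\,\mathsf E\frac1{(1+a')^2}\le mp\,\mathsf E\frac2{(1+a')(2+a')}=2mp\int_0^1u(1-pu)^{m-1}du.$$

At most $q$ cells have $p>1/2$. For each of them, the right side is at most $2/(p(m+1))\le4/m$.

Now let $p\le1/2$. The event $a_+>a$ is independent of $a$ and has probability at most $\min\{1,mp'\}$. We also have $u\min\{1,mp'\}\le\min\{1,mp'u\}$ and $4(1-p)(1-pu)\ge1$. So this cell contributes at most $8J_{y,l}(m)$ in expectation. By (4) and Lemma 2,

$$8\sum_{y,l}J_{y,l}(m)\le\frac{8}{c_0}\,qm\,g_m\le26\,qm\,h_m.$$

Altogether, $\mathrm{Var}(\Psi)\le\Gamma\,qm\,h_m+8q/m$. Dividing by $(qm)^2$ concludes the proof. □

**Lemma 5.** *There is an absolute constant $C\ge1$ with the following property. For each $n\ge3$, there are finitely supported random variables $\xi_0,\xi_1\in[0,n^2]$ with equal moments up to order $n$, such that*

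$$\mathsf E\big[(1+\xi_i^2)\,e^{\xi_i/(2n)}\big]\le C,\qquad\mathsf E\,\xi_0\log\xi_0-\mathsf E\,\xi_1\log\xi_1\ge\frac1{3C}.$$

*Proof.* Let $S=\{1,4,\dots,n^2\}\cup\{2,3,5\}$. Define weights $w$ on $S\cup\{0\}$ by the partial fraction expansion

$$\frac1{s\prod_{x\in S}(1+s/x)}=\sum_{x\in S\cup\{0\}}\frac{w(x)}{s+x}.$$

Then $w(0)=1$. Expanding at $s=\infty$ shows that $\sum_xw(x)x^j=0$ for $0\le j\le n+2$. Computing residues gives

$$|w(k^2)|=\frac{2\,(n!)^2}{(n-k)!\,(n+k)!}\cdot\frac{30}{|(k^2-2)(k^2-3)(k^2-5)|}.$$

The first factor equals $2\prod_{i=1}^k\big(1-\frac k{n+i}\big)$, which is at most $2e^{-k^2/(2n)}$.

For $x\in\{2,3,5\}$, we have $|w(x)|=\prod_{x'\in S\setminus\{x\}}|1-x/x'|^{-1}$. This is bounded uniformly in $n$, because $\prod_{k\ge1}(1-x/k^2)$ converges to a non-zero limit. Hence

$$\sum_x|w(x)|(1+x^2)e^{x/(2n)}\le C$$

for an absolute constant $C$.

From $x\log x=\int_0^\infty\big(\frac x{1+s}-1+\frac s{s+x}\big)ds$, we obtain

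$$\sum_xw(x)\,x\log x=\int_0^\infty\frac{ds}{\prod_{x\in S}(1+s/x)}\ge\Big(\sum_{x\in S}\frac1x\Big)^{-1}\ge\frac13 .$$

The positive and negative parts of $w$ have the same mass, which lies in $[1,C]$. Normalizing them gives the laws of $\xi_0$ and $\xi_1$, respectively. □

### 3.2 Complete monotonicity of the HI

We can now prove the main result.

**Theorem 1.** *Consider the sampling process and models of Section 2, for any distribution of $Y$, any leakage distribution and any fixed kernel $K$. There is an integrable function $\rho\ge0$ on $(0,1)$ such that, for all $n\ge1$,*

$$h_n=\mathrm{MI}(Y;\tilde L)+\int_0^1x^{n-1}\rho(x)\,dx.$$

*In particular, $g_n\to0$, $g_{n+1}^2\le g_n\,g_{n+2}$, and*

$$\sum_{i=0}^k(-1)^i\binom ki\,g_{n+i}\ge0\qquad\text{for all }k\ge0.$$

*In the standard setting, one can take $\rho\le t$.*

*Proof.* For each $z$, let $X_y=\mathsf p(y)K(z|L_{y,1})$. The mean vector $\mu(z)$ is the joint density of $(Y,\tilde L)$, so it is finite for almost every $z$, and $\int\Phi(\mu(z))\,dz=\mathrm H(Y|\tilde L)$. Let $R_z$ be the function given by Lemma 1. By (2),

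$$g_n=\int_0^\infty e^{-n\tau}\int R_z(\tau)\,dz\,d\tau.$$

The substitution $x=e^{-\tau}$ gives the identity, with $\rho(x)=\int R_z(-\log x)\,dz$. This function is integrable because $\int\rho=g_1\le\mathrm H(Y)$. The three consequences follow from dominated convergence, the Cauchy–Schwarz inequality, and $x^{n-1}(1-x)^k\ge0$.

In the standard setting, we may take $\rho(x)=\frac1q\sum_lR_l(-\log x)$. For each cell,

$$\varphi_y(s)\ge p(1-e^{-s})\ge\frac{ps}{1+s}.$$

Since $k_y(s)/s^2=-(\varphi_y(s)/s)'$, we deduce

$$\int_0^s\frac{k_y(v)}{v^2}\,dv=p-\frac{\varphi_y(s)}s\le\varphi_y(s).$$

The integral of $k_y/s^2$ over the interval $\{\varphi_y<\tau\}$ is therefore at most $\tau$. Hence $R_l\le q$ and $\rho\le t$. □

**Corollary 1.** *Every admissible $P$ satisfies $\mathsf E\,\mathrm{xHI}[P]\ge\mathrm{MI}(Y;\tilde L)$. For integers $n,j$ with $0\le2j<n$, there is an admissible $P$ of degree $n-1$, depending only on $n$ and $j$, such that in the standard setting*

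$$0\le\mathsf E\,\mathrm{xHI}[P]-\mathrm{MI}\le\frac t{(j+1)(n-j)}.$$

*For $j=\lfloor(n-1)/2\rfloor$, the right side is at most $4t/n^2$.*

*Proof.* By Theorem 1 and $P(1)=1$,

$$\mathsf E\,\mathrm{xHI}[P]=\mathrm{MI}(Y;\tilde L)+\int_0^1P(x)\rho(x)\,dx. \tag{8}$$

This proves the first claim. Let $m=n-2j$, and let $Q_i$ be the Jacobi polynomials for the weight $x^{m-1}$ on $[0,1]$, normalized by $Q_i(1)=1$. They are orthogonal, with squared norms $1/(2i+m)$. Put

$$\Sigma=\sum_{i=0}^j(2i+m)=(j+1)(n-j),\qquad P(x)=x^{m-1}\Big(\frac1\Sigma\sum_{i=0}^j(2i+m)Q_i(x)\Big)^2.$$

Then $P$ is admissible and $\int_0^1P=1/\Sigma$. We conclude with (8) and $\rho\le t$. □

The case $j=0$ is the known bound $t/n$.

### 3.3 Bound from the extrapolated HI

Corollary 1 compares worst cases. We next compare the extrapolated HI with the eHI of the *same device*. For integers $b\ge2$ and $r\ge1$, define

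$$P_{b,r}(x)=x^{b-1}F_r(x^b)^2,\qquad M(b,r)=\Big\lfloor\frac{b(r^2+2)}{81}\Big\rfloor .$$

The statistic $\mathrm{xHI}[P_{b,r}]$ combines the equally spaced points $\mathrm{HI}_b,\mathrm{HI}_{2b},\dots,\mathrm{HI}_n$, where $n=b(2r-1)$. Note that $M(b,r)\ge\lfloor nr/162\rfloor$.

**Theorem 2.** *In the standard setting, the following holds for every leakage distribution.*

*(i) If $P$ is admissible and $P\le P_{b,r}$ on $[0,1]$, then*

$$\mathrm{MI}\le\mathsf E\,\mathrm{xHI}[P]\le h_{M(b,r)}.$$

*(ii) For $n\ge8$, let $k=\lfloor\log_2n\rfloor-3$ and*

$$U_n=\mathrm{xHI}\Big[x\prod_{i=0}^kF_{2^i}(x^2)^2\Big].$$

*Then $U_n$ uses at most $n$ traces per target value and, with $c=1/10368$,*

$$\mathrm{MI}\le\mathsf E\,U_{n+1}\le\mathsf E\,U_n\le h_{\lfloor cn^2\rfloor}.$$

*Proof.* (i) The lower bound is Corollary 1. For the upper bound, we dominate $P$ by a mixture of monomials.

Let $A=(r^2-1)/3$. The function $(1+A(1-z))^{-2}$ is the generating function of the sum $B$ of two independent geometric variables on $\{0,1,\dots\}$ with mean $A$. Put $T=b(B+1)\ge2$. Lemma 3 gives $P(x)\le\mathsf E\,x^{T-1}$ on $[0,1]$, so (8) implies

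$$\mathsf E\,\mathrm{xHI}[P]-\mathrm{MI}\le\mathsf E\,g_T.$$

Write $M=M(b,r)$. If $M=0$, we are done because $h_T\le\mathrm H(Y)$. Otherwise,

$$\mathsf E\,\frac1T=\frac1b\int_0^1\frac{dz}{(1+A(1-z))^2}=\frac3{b(r^2+2)}\le\frac1{27M}. \tag{9}$$

Let $\Lambda=\inf_{\nu\ge M}D(\nu)$, which is finite by (4). If $T\ge M$, then (4) gives $g_T-g_M\le\Lambda(1/T-1/M)$. If $2\le T<M$, then $D\le27\Lambda$ on $[T,M]$ by Lemma 2, so $g_T-g_M\le27\Lambda(1/T-1/M)$. In both cases,

$$g_T-g_M\le\Lambda\Big(\frac{27}T-\frac1M\Big).$$

Taking expectations and using (9) gives $\mathsf E\,g_T\le g_M$.

(ii) The polynomial is admissible and has degree $1+4\sum_{i=0}^k(2^i-1)<2^{k+3}\le n$. Since $0\le F_r\le1$ on $[0,1]$, it is pointwise non-increasing in $k$. By (8), $\mathsf E\,U_n$ is then non-increasing. The polynomial is also at most $P_{2,r}$ for $r=2^k>n/16$, and $2r^2/81>cn^2$. We conclude with (i). □

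### 3.4 Bound with high probability

An evaluator holds one data set, so fluctuations must be accounted for. A small multiple of the first point $\mathrm{HI}_b$ can serve as a data-dependent safety margin.

**Theorem 3.** *Consider the standard setting. Let $b\ge2$ and $r\ge1$ be integers, let $n=b(2r-1)$, and let $\epsilon,\delta\in(0,1)$. Define*

$$\lambda=\frac{34^{2r-2}\,\Gamma}{\epsilon\,\delta\,qn},\qquad V=\mathrm{xHI}[P_{b,r}]+\frac\epsilon{r^2}\Big(\mathrm{HI}_b+\frac1{b^2}\Big)+\lambda.$$

*For every leakage distribution, with probability at least $1-\delta$,*

$$\mathrm{MI}\le V\le(1+2\epsilon)\,h_{M(b,r)}+2\lambda+\frac{8\epsilon}{n^2}.$$

*Proof.* Let $\theta=\epsilon/r^2$, $v=h_b+b^{-2}$ and $M=M(b,r)$. By Lemma 4 and monotonicity, every $\mathrm{HI}_m$ with $m\ge b$ has variance at most $\Gamma v/(qb)$. The absolute values of the weights in $V$ sum to at most $W_r+\theta\le2W_r$. By the inequalities of Minkowski and Chebyshev, with probability at least $1-\delta$,

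$$|V-\mathsf EV|\le2W_r\sqrt{\frac{\Gamma v}{\delta qb}}\le\theta v+\frac{W_r^2\,\Gamma}{\theta\,\delta\,qb}\le\theta v+\lambda.$$

The last step uses Lemma 3 and $2r-1\le r^6$. Since $\mathsf EV=\mathsf E\,\mathrm{xHI}[P_{b,r}]+\theta v+\lambda$, Theorem 2(i) gives

$$\mathrm{MI}\le V\le h_M+2\theta v+2\lambda.$$

It remains to bound $\theta v$. If $M\le b$, then $h_b\le h_M$. If $M>b$, Lemma 2 gives $g_b\le27(M/b)\,g_M\le r^2g_M$. In both cases $\theta h_b\le\epsilon h_M$. Finally, $rb>n/2$ implies $\theta/b^2\le4\epsilon/n^2$. □

To obtain the rate announced in the abstract, fix $\gamma\in(0,1)$ and let $n$ be large. Take

$$r=1+\Big\lfloor\frac{\gamma\log n}{2\log34}\Big\rfloor,\qquad b=\Big\lfloor\frac n{2r-1}\Big\rfloor,$$

and discard the remaining traces. Then $M(b,r)=\Omega(\gamma\,n\log n)$ and $\lambda=O\big(n^{\gamma-1}/(\epsilon\delta)\big)$, with absolute implied constants.

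### 3.5 Optimality

We finally show that no other statistic, linear or not, improves the order of Corollary 1 when $t\le n^2$.

**Theorem 4.** *There is an absolute constant $c_1>0$ such that the following holds in the standard setting, for all integers $q,t\ge2$ and $n\ge1$. Let $U$ be a real function of $n$ traces per target value, such that $\mathsf E\,U\ge\mathrm{MI}$ for all leakage distributions on $t$ values. Then, for one of these distributions,*

$$\mathsf E\,U-\mathrm{MI}\ge c_1\min\{1,\,t/n^2\}.$$

*Proof.* A statistic may ignore traces. After adjusting $c_1$, we can therefore assume that $n$ exceeds a large absolute constant. With $C$ from Lemma 5, put

$$t'=\min\{t-1,n^2\},\qquad\beta=\frac1{324C^2},\qquad\sigma=\frac\beta{n^2}.$$

Let $\Delta=\{x\in\mathbb R_+^{t'}:|x|\le1\}$. We identify $x\in\Delta$ with the distribution $(1-|x|,x_1,\dots,x_{t'})$ on $\{0,\dots,t'\}$.

*Step 1: two priors on $\Delta$ with equal moments.* For $i\in\{0,1\}$, let $\pi_i$ be the law of a vector of $t'$ independent copies of $\sigma\xi_i$. Both laws live on $[0,1]^{t'}$ and agree on all polynomials of degree at most $n$. We need to remove their mass outside $\Delta$.

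Let $f$ be such a polynomial, with $|f|\le1$ on $\Delta$. By the extremal property of Chebyshev polynomials, a univariate polynomial of degree at most $n$ that is bounded by $1$ on $[0,1]$ is bounded by $(4v)^n$ at any $v>1$. Applying this along a ray gives, for $|x|>1$,

$$|f(x)|\le(4|x|)^n\le e^{2n|x|}\le e^{-2n}e^{4n|x|}.$$

By $e^v\le1+ve^v$, Lemma 5 and $t'\le n^2$,

$$\mathsf E_{\pi_i}e^{4n|x|}\le(1+4\beta C/n)^{t'}\le e^n.$$

Hence $\int_{|x|>1}|f|\,d\pi_i\le e^{-n}$. Taking $f=1$ shows that $\pi_i(\Delta)\ge1-e^{-n}$.

The functional $f\mapsto\int_{|x|>1}f\,d(\pi_0-\pi_1)$ on these polynomials thus has norm at most $2e^{-n}$ for the supremum norm on $\Delta$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\chi=\chi_+-\chi_-$ on $\Delta$ of total variation at most $2e^{-n}$.

The positive measures $\pi_0|_\Delta+\chi_+$ and $\pi_1|_\Delta+\chi_-$ then agree on all polynomials of degree at most $n$. In particular, they have the same mass. Normalizing them gives priors $\Pi_0,\Pi_1$ on $\Delta$ with equal moments up to degree $n$. Each $\Pi_i$ is within total variation distance $O(e^{-n})$ of $\pi_i$.

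*Step 2: two random devices.* In experiment $i$, draw $\mathsf p(\cdot|y)$ independently from $\Pi_i$ for $\lfloor q/2\rfloor$ values of $y$. For the other values, use the fixed distribution $(\frac12,\frac1{2t'},\dots,\frac1{2t'})$. Write $\mathsf E_i$ for the average in experiment $i$.

The expectation of $U$ is a polynomial of degree at most $n$ in each $\mathsf p(\cdot|y)$. Therefore $\mathsf E_0U=\mathsf E_1U$.

*Step 3: their average MIs differ.* With $\bar{\mathsf p}=\frac1q\sum_y\mathsf p(\cdot|y)$, we have

$$\mathrm{MI}=\mathrm H(\bar{\mathsf p})-\frac1q\sum_y\mathrm H(\mathsf p(\cdot|y)).$$

Define $\eta=t'\max_i\mathsf E_{\Pi_i}\sum_lx_l^2$. By Cauchy–Schwarz, Step 1 and Lemma 5,

$$\mathsf E_{\Pi_i}|x|^2\le\eta\le C(t'\sigma)^2+O(t'^2e^{-n}).$$

The entropy of $x\in\Delta$ equals $-\sum_lx_l\log x_l+|x|$, minus a term in $[0,|x|^2]$. Since first moments agree, Lemma 5 gives

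$$\mathsf E_{\Pi_1}\mathrm H-\mathsf E_{\Pi_0}\mathrm H\ge\frac{t'\sigma}{3C}-\eta-O(t'e^{-n}).$$

The mean of $\bar{\mathsf p}$ is the same in both experiments. At least half of the distributions are fixed, so this mean is at least $1/4$ at $l=0$ and at least $1/(4t')$ elsewhere. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get

$$0\le\mathrm H(\mathsf E_i\bar{\mathsf p})-\mathsf E_i\mathrm H(\bar{\mathsf p})\le\sum_{l=0}^{t'}\frac{\mathrm{Var}_i\,\bar{\mathsf p}(l)}{\mathsf E_i\,\bar{\mathsf p}(l)}\le8\eta.$$

Since $\lfloor q/2\rfloor\ge q/3$, these estimates yield

$$\mathsf E_0\mathrm{MI}-\mathsf E_1\mathrm{MI}\ge\frac{t'\sigma}{9C}-9C(t'\sigma)^2-O(t'^2e^{-n})\ge\frac{t'\sigma}{18C}.$$

The last step uses $t'\sigma\le\beta$ and $t'e^{-n}\le n^2e^{-n}=o(\sigma)$.

*Conclusion.* By Step 2 and the assumption on $U$,

$$\mathsf E_1(U-\mathrm{MI})=\mathsf E_0(U-\mathrm{MI})+\mathsf E_0\mathrm{MI}-\mathsf E_1\mathrm{MI}\ge\frac{t'\sigma}{18C}.$$

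Some device of experiment $1$ has at least this gap, and $t'\sigma\ge\frac\beta2\min\{1,t/n^2\}$. □

**Additional observation.** The order $n^2$ in Theorem 2 is optimal as well. Suppose that $\mathrm{MI}\le\mathsf E\,U\le h_M$ for all binary leakages. Then the gap of $U$ is always at most $2/M$ by Theorem 1, and Theorem 4 forces $M=O(n^2)$.

### 3.6 Discussion and application of the results

First, Theorem 1 does not follow from convexity, on which the proof of (1) rests. If $\hat p_n$ is the empirical frequency of a fair coin, the convex statistic $|\hat p_n-\frac12|$ has expectations $\frac14,\frac14,\frac3{16}$ for $n=2,3,4$. This sequence is monotone, but its second difference is negative.

Second, Aitken's classical acceleration never crosses the MI when applied to the expected curve. Apply (8) to $x^{n-1}(x+\theta(1-x))^2$ and minimize over $\theta$. Whenever the denominator is non-zero, this gives

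$$\mathrm{MI}(Y;\tilde L)\le h_{n+2}-\frac{(h_{n+1}-h_{n+2})^2}{h_n-2h_{n+1}+h_{n+2}}.$$

This formula is not linear, so the guarantee does not transfer to a single noisy plot.

Third, with binning or smoothing, the quantity being bounded is $\mathrm{MI}(Y;\tilde L)$. It may be strictly smaller than $\mathrm{MI}(Y;L)$.

Finally, we did not optimize the constants in Theorems 2 and 3, and their gains are asymptotic. For small orders, Corollary 1 is the informative statement. Our variance bound grows exponentially with the order $r$, so we make no high-probability claim at the rate $n^2$.

## 4 A worked example

Let $Y$ and $L$ be independent fair bits, so that $\mathrm{MI}=0$. Then $h_n=e_{2n}-e_n$, where $e_n$ is the expected empirical entropy of $n$ fair coin flips. For $n=3,4,5$ and $j=\lfloor(n-1)/2\rfloor$, the polynomials of Corollary 1 give the following values, in bits.

| $n$ | $P(x)$ | $h_n$ | $\mathsf E\,\mathrm{xHI}[P]$ |
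|---|---|---|---|
| 3 | $(3x-1)^2/4$ | 0.176 | 0.100 |
| 4 | $x(2x-1)^2$ | 0.122 | 0.063 |
| 5 | $(10x^2-8x+1)^2/9$ | 0.091 | 0.047 |

For instance, the first row is the statistic $(\mathrm{HI}_1-6\,\mathrm{HI}_2+9\,\mathrm{HI}_3)/4$, with $h_1=0.5$ and $h_2\approx0.2806$. Despite its negative weight, it is an upper bound in expectation for every discrete leakage.

## 5 Conclusions

With equally many independent traces per target value, the expected convergence plot of the eHI is a moment sequence. Its earlier points can therefore be used to tighten the bound given by its last point. For uniform targets and discrete leakages, $n$ traces are worth $\Omega(n^2)$ in expectation on every device, and this order is optimal. With high probability they are worth $\Omega(n\log n)$, up to the error terms of Theorem 3. Theorem 4 also shows that a small worst-case gap requires $n=\Omega(\sqrt t)$ even in expectation, so uniformly tight certification of highly multivariate leakages still needs assumptions on the device.
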